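# What Many Distributions Share: Optimal Estimation of the Intersection Kernel and Common Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to measure the overlap of $d$ unknown distributions over $k$ symbols. Our first main result concerns the intersection kernel $\sum_j\min_i p_i(j)$, the multi-distribution form of the $\ell_1$ distance. For all $k,d\ge2$ and all $\varepsilon$ below an absolute constant, estimating it to accuracy $\varepsilon$ takes

$$\Theta\left(\frac{k}{\varepsilon^2}\cdot\min_{v\ge0}\left\{\frac{\sqrt d\,e^{-v}}{\log k}+\frac{v^4}{\log^3d}+\frac{\varepsilon v^2}{\log d}\right\}\right)$$

observations per distribution, with absolute implied constants. In particular, the answer is $\Theta(k\sqrt d/(\varepsilon^2\log k))$ until $d$ is nearly $\log^2k$. The previous sub-linear bound for general $d$, due to Hao and Li (2020), was $O(kd^{7/2}/(\varepsilon^3\sqrt{\log k}))$.

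Our second result determines, at fixed accuracy, how far one can extrapolate the number of species common to $d$ populations. The estimators combine band-limited smoothing with a polynomial taken from quantum search on noisy inputs. The lower bounds show that the square root of quantum search is intrinsic to these classical problems.

**Keywords:** Property/Functional Estimation; Sample Complexity; Shared Species; Approximate Degree

## 1. Introduction

Many properties of a distribution over $k$ symbols can be estimated from about $k/\log k$ observations, too few to learn the distribution. Examples include support size, support coverage, and the $\ell_1$ distance between two distributions (Valiant and Valiant, 2011; Orlitsky et al., 2016; Jiao et al., 2018; Wu and Yang, 2019). A well-designed estimator thus performs as the empirical one would on a sample larger by a logarithmic factor.

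Data often come from many sources, such as habitats, patients, or text collections. Hao and Li (2020) showed that sub-linear estimation remains possible for Lipschitz additive properties of any fixed number $d$ of distributions. Two of their examples measure what all the sources share: the intersection kernel and the common support coverage. They left the optimal sample complexities open.

The main unknown is the role of $d$. For the *union* of several populations, a logarithmic gain is available however many populations there are (Raghunathan et al., 2017). For the intersection, smoothing each distribution separately multiplies $d$ variance factors, which suggests that the gain should be divided by $d$.

We show that it is divided by $\sqrt d$, and we determine how it eventually disappears. For the intersection kernel, our upper and lower bounds match for all alphabet sizes, dimensions, and accuracies. For the common support, they match at fixed accuracy through the whole transition from logarithmic amplification to none.

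**Paper outline** Section 2 defines the properties and Section 3 states the results. Section 4 explains the techniques and gives the form of the estimator. Section 5 compares them with earlier work. The proofs occupy the appendices, which Appendix A outlines.

## 2. Three Multi-Distribution Properties

**Notation** Let $\Delta_k$ be the set of distributions over $[k]:=\{1,\dots,k\}$, and let $p=(p_1,\dots,p_d)\in\Delta_k^d$ with $k,d\ge2$. Logarithms are natural, and throughout,

$$L:=\log k,\qquad \ell:=\log d.$$

INTERSECTION KERNEL

The intersection kernel is

$$K_I(p):=\sum_{j\in[k]}\min_{i\in[d]}p_i(j).$$

For $d=2$ it equals $1-\|p_1-p_2\|_1/2$. In general it is the largest probability with which $d$ random variables having these laws can all coincide. It is also the Doeblin coefficient of the channel with rows $p_i$ (Makur and Singh, 2024).

COMMON SUPPORT COVERAGE

The expected number of symbols present in all of $d$ independent size-$m$ samples, one from each distribution, is

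$$S_m(p):=\sum_{j\in[k]}\prod_{i\in[d]}\bigl(1-(1-p_i(j))^m\bigr).$$

Estimating it from $n\ll m$ observations per distribution predicts the outcome of a much larger survey. Even for uniform distributions, $S_m$ reaches order $k$ only when $m$ reaches order $k\log d$, so we consider $m$ at least this large.

COMMON SUPPORT SIZE

The number of shared species is $S(p):=|\bigcap_i\operatorname{supp}p_i|$; see Pan et al. (2009) for its use in ecology. For this property only, we make the usual assumption that every nonzero probability is at least $1/k$.

## 3. Main Results

**Definitions** The *sample complexity* of estimating a property to within a given error is the least $n$ for which some estimator, given $n$ independent observations from each $p_i$, achieves that error with probability at least $2/3$ for every $p$. All our results involve the function

$$\Lambda(k,d,\varepsilon):=\min_{v\ge0}\left\{\frac{\sqrt d\,e^{-v}}{L}+\frac{v^4}{\ell^3}+\frac{\varepsilon v^2}{\ell}\right\}.\tag{1}$$

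Below, $\varepsilon_0>0$ is a sufficiently small absolute constant.

**Theorems and corollaries** The first theorem requires no relation between its parameters.

**Theorem 1** *For all $k,d\ge2$ and $0<\varepsilon\le\varepsilon_0$, the sample complexity of estimating $K_I$ to within $\varepsilon$ is*

$$\Theta\left(\frac{k}{\varepsilon^2}\,\Lambda(k,d,\varepsilon)\right),$$

*where the implied constants are absolute.*

The upper bound is proved in Appendix D and the lower bound in Appendix H. Evaluating (1) gives the following.

**Corollary 1** *For large $k$, the sample complexity in Theorem 1 has the following order.*

| Number of distributions | Observations per distribution |
|---|---|
| $d\le L^2/\log^6L$ | $\dfrac{k\sqrt d}{\varepsilon^2\log k}$ |
| $d=\lceil L^2\rceil$ | $\dfrac{k\log^4\ell}{\varepsilon^2\ell^3}+\dfrac{k\log^2\ell}{\varepsilon\,\ell}$ |
| $d\ge L^{2+\delta}$, for fixed $\delta>0$ | $\dfrac{k\log d}{\varepsilon^2}$ |

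*For fixed $\varepsilon$, it is $o(k)$ if and only if $d\le(\log k)^2\exp\bigl(o(\sqrt{\log\log k})\bigr)$.*

The next result gives the best possible amplification for shared species.

**Theorem 2** *Fix $0<\varepsilon\le\varepsilon_0$. Let $k$ be sufficiently large, $2\le d\le k^{1/5}$, and $m\ge Ck\log d$ for a sufficiently large absolute constant $C$. The sample complexity of estimating $S_m$ to within $\varepsilon k$ is*

$$\Theta_\varepsilon\left(\frac{m}{\log d}\,\Lambda(k,d,1)\right).$$

Hence the optimal amplification factor $m/n$ has order $\log k\cdot\log d/\sqrt d$ for $d\le(L/\log L)^2$, and is bounded for $d\ge L^{2+\delta}$. The proof, in Appendices E and G, also yields the next statement.

**Corollary 2** *For $\varepsilon,k,d$ as in Theorem 2, the sample complexity of estimating $S$ to within $\varepsilon k$ is $\Theta_\varepsilon(k\,\Lambda(k,d,1))$.*

We do not determine the dependence on $\varepsilon$ in the last two results, and we make no claim about running time.

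## 4. Our Techniques and Estimators

Under Poisson sampling, a symbol has independent counts $N_i\sim\mathrm{Poi}(\theta_i^2)$, $i\in[d]$. A bounded even function of $\theta_i$ with bandwidth $\sigma$ has an exactly unbiased estimator with second moment $O(e^{2\sigma^2})$. Averaging over $k$ symbols lets us afford a total squared bandwidth of order $L$. Comparing one $\theta_i$ with a threshold at resolution $w$ costs $1/w^2$, so examining all coordinates would force $w^2\gtrsim d/L$.

Deciding whether some coordinate lies below a threshold is a search problem with noisy comparisons. The algorithm of Høyer et al. (2003) yields a polynomial for this problem in which each monomial involves only $O(\sqrt d)$ comparisons. Moreover, the number of comparisons that need high reliability falls geometrically. The total cost is $O(\sqrt d/w^2)$, with no logarithmic loss, and this gives the square-root law.

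For larger $d$, we first apply a *gate* that rejects a symbol when more than about $de^{-v}$ coordinates lie below the threshold. The remaining search has effective size $de^{-v}$. The gate is almost free if its bandwidth is a small multiple of $\sqrt\ell$, and this restriction produces the last two terms of (1).

The resulting function $F_u$ approximates the indicator that $\min_i\theta_i\ge u$. Let $\hat F_u$ be its unbiased estimator. A pilot sample supplies an interval $[u_{j,-},u_{j,+}]$ for each symbol, and our estimator is

$$\hat K:=\frac1n\sum_{j\in[k]}\left(u_{j,-}^2+\int_{u_{j,-}}^{u_{j,+}}2u\,\hat F_u(N_{1,j},\dots,N_{d,j})\,du\right).\tag{2}$$

For the lower bounds, we build a curve of priors $\nu_s$ for one coordinate. In the range of the square-root law, it puts mass of order $s^2$ a distance $\tau$ below the threshold. The minimum of $d$ coordinates then changes by the time $s=1/\sqrt d$. The law of the data, however, is analytic and bounded in a strip of width of order $1/\tau^2$ around the real $s$-axis. This forces the resolution of any estimator to satisfy $\tau^2\gtrsim\sqrt d/L$.

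The difficulty is positivity. A perturbation hidden from the data must have almost no low frequencies, so it oscillates. Below the threshold there is no background mass to absorb its negative part. We cover that part by a wider perturbation that varies more slowly in $s$, and repeat at every dyadic scale. One analytic multiplier then adapts this construction to all $d$ and $\varepsilon$.

## 5. Prior Results and Technique Comparisons

### 5.1. Property Estimation

**Two distributions** Valiant and Valiant (2011) established the $k/\log k$ scaling for the $\ell_1$ distance. Jiao et al. (2018) obtained the rate $\sqrt{k/(n\log n)}$ when $\log n\asymp\log k$, which is Theorem 1 for $d=2$ in that range. We follow them in localizing with a pilot sample and in using square-root coordinates.

**Bessel smoothing** The closest work for general $d$ is Hao and Li (2020). Their estimator smooths every coordinate in turn, covers all regular Lipschitz additive properties, and runs in near-linear time. For $K_I$ it gives the bound quoted in the abstract, without a matching lower bound. Optimal logarithmic amplification for one distribution is due to Hao and Orlitsky (2020).

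**Related functionals** Raghunathan et al. (2017) extend the unseen-species estimator of Orlitsky et al. (2016) to unions of populations. For maximal leakage, $\log\sum_j\max_ip_i(j)$, the bounds of Issa et al. (2020) amount to between $k/\log k$ and $k\log d$ observations per distribution. We know of no published lower bound for our three properties that captures their dependence on $d$.

### 5.2. Approximation and Query Complexity

The square root originates in Grover (1996) and in the approximate degree of AND (Nisan and Szegedy, 1994). Lemma 4 is the recursion of Høyer et al. (2003), written as a polynomial. Its conversion into a Poisson estimator, and the gate, are new here.

Our lower bounds use the method of two priors (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). Placing a prior on the parameter of an inner prior resembles dual block composition (Sherstov, 2013; Bun and Thaler, 2015). The positivity obstacle also arises there. Ben-David et al. (2018) bypass it by an algorithmic reduction, whereas we construct the priors directly. Analytic continuation has been used for lower bounds in population recovery (Polyanskiy et al., 2017; De et al., 2020).

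Three auxiliary facts are classical: the Charlier–Bargmann isometry in Lemma 1, the Jackson kernels in Lemma 3, and approximation in a strip in Lemma 7 (Akhiezer, 1956). We include their short proofs.

## Appendix A. Outline

Appendices B and C develop the tools for the upper bounds, which Appendices D and E prove. Appendix F reduces the lower bounds to constructing curves of priors. Appendices G and H construct them.

The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. Terms $o(\cdot)$ refer to $k\to\infty$, uniformly in the other parameters. We write $\operatorname{sinc}x:=\sin x/x$. The symbol $\Lambda$ means $\Lambda(k,d,\varepsilon)$ for Theorem 1 and $\Lambda(k,d,1)$ for Theorem 2. Splitting (1) at $v=\ell/4$, and testing $v=\ell$, gives

$$\min\{d^{1/4}/L,\ \ell/256\}\le\Lambda\le C\ell.\tag{3}$$

In particular, $\Lambda\ge c/L$ and $k\Lambda\ge c\ell$. For bounded $k$, we have $\Lambda\asymp\ell$.

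**Poisson sampling** The upper bounds use one or two samples of size $\mathrm{Poi}(n)$ from each distribution. Since $n\ge C\ell$ in each application, $4n$ observations per distribution simulate these with probability at least $0.99$. For a fixed symbol $j$, write

$$\lambda_i:=np_i(j),\qquad\theta_i:=\sqrt{\lambda_i},\qquad\theta_*:=\min_i\theta_i,\qquad\langle\phi\rangle:=\frac1d\sum_i\phi(\theta_i).$$

## Appendix B. Unbiased Estimation of Band-Limited Functions

Let $Z_1,\dots,Z_d$ be independent standard complex Gaussians, so that $|Z_i|^2$ is exponential with mean one. For an entire function $F(\lambda)=\sum_\alpha c_\alpha\lambda^\alpha$ of exponential type on $\mathbb C^d$, define

$$\hat F(N):=\sum_\alpha c_\alpha\prod_iN_i^{\underline{\alpha_i}},\qquad\|F\|_q:=\sup_{\lambda\in[0,\infty)^d}\Bigl(\mathbb E\bigl|F\bigl((\lambda_i+\sqrt{\lambda_i}Z_i)_i\bigr)\bigr|^q\Bigr)^{1/q}.$$

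Here $N^{\underline a}$ is a falling factorial, so the first sum is finite.

**Lemma 1** *For independent $N_i\sim\mathrm{Poi}(\lambda_i)$, we have $\mathbb E\hat F(N)=F(\lambda)$ and $\mathbb E|\hat F(N)|^2\le\|F\|_2^2$.*

**Proof** In one coordinate, $\mathbb EN^{\underline a}=\lambda^a$ and

$$\mathbb E\,N^{\underline a}N^{\underline b}=\sum_r\binom ar\binom br r!\,\lambda^{a+b-r}=\mathbb E\,(\lambda+\sqrt\lambda Z)^a(\lambda+\sqrt\lambda\bar Z)^b.$$

Thus $F\mapsto\hat F$ is an isometry between the Gaussian and Poisson $L^2$ spaces on polynomials. The Taylor polynomials of $F$ converge in the Gaussian space by dominated convergence. Their estimators therefore converge in the Poisson space, and their pointwise limit is $\hat F$. ∎

Let $\mathcal B(\sigma)$ be the class of even entire functions of exponential type at most $\sigma$ that map $\mathbb R$ into $[0,1]$. Types add under multiplication. We regard $\phi\in\mathcal B(\sigma)$ also as the entire function $\lambda\mapsto\phi(\sqrt\lambda)$.

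**Lemma 2** *If $\phi\in\mathcal B(\sigma)$ and $q\ge1$, then $\|\phi\|_q\le2e^{q\sigma^2/2}$.*

**Proof** The Phragmén–Lindelöf principle gives $|\phi(z)|\le e^{\sigma|\operatorname{Im}z|}$. For $\lambda>0$ and the principal square root,

$$\Bigl|\sqrt{\lambda+\sqrt\lambda Z}-\sqrt\lambda\Bigr|=\frac{\sqrt\lambda\,|Z|}{\bigl|\sqrt{\lambda+\sqrt\lambda Z}+\sqrt\lambda\bigr|}\le|Z|.$$

Finally, $\mathbb Ee^{q\sigma|Z|}\le e^{q^2\sigma^2/2}\,\mathbb Ee^{|Z|^2/2}=2e^{q^2\sigma^2/2}$. ∎

For an integer $M\ge2$, let $U_M$ have density proportional to $\operatorname{sinc}^{2M}$.

**Lemma 3** *For $x\ge1$, $\Pr(|U_M|\ge x)\le x^{-M}$. For an interval $I$ and $w>0$, the function $\theta\mapsto\Pr(\theta+wU_M\in I)$ is entire of type at most $2M/w$.*

**Proof** On $|x|\le M^{-1/2}$ we have $\operatorname{sinc}^{2M}x\ge2/3$, so the normalizing integral is at least $4/(3\sqrt M)$. The two tails integrate to at most $2x^{1-2M}/(2M-1)$. This proves the first claim. The second follows by integrating the bound $|\operatorname{sinc}(x+iy)|\le Ce^{|y|}/(1+|x|)$, raised to the power $2M$. ∎

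## Appendix C. Searching Among the Distributions

### C.1. Choice of Parameters

Empirical estimators will handle $\Lambda\ge c_0\ell$, for any small constant $c_0$, and also bounded $k$. Here we assume that $k$ is large and $\Lambda<c_0\ell$.

Let $v_*$ attain the minimum in (1). Then $v_*\le c_0^{1/4}\ell$, and the first term of (1) shows that $d\le L^3$. The derivative at $v_*$ is nonnegative, so $\sqrt d\,e^{-v_*}\le6Lv_*/\ell$. Set

$$v:=\begin{cases}0,&v_*<1,\\8v_*,&v_*\ge1,\end{cases}\qquad b:=e^v,\qquad d_0:=d/b.$$

Considering $d\le L$ and $d>L$ separately, we obtain

$$\sqrt{d_0}\,(1+v)^2\le C\sqrt d\,e^{-2v_*}\le CL\min\{\Lambda,\ 1/\log L\}.\tag{4}$$

If $v>0$, then $\ell^{-3}\le\Lambda\le\sqrt d/L$. In that case, for small $c_0$,

$$L^{1.9}\le d\le L^3,\qquad 8\le v\le\ell/1000,\qquad d_0\ge d^{0.999}.\tag{5}$$

### C.2. The Search Polynomial

For $T\ge1$, define $\alpha_0:=1$, $\alpha_{t+1}:=\alpha_t(3-4\alpha_ty_t)^2$, and $Q:=9^{-T}\alpha_T$. Write $D:=3^T$.

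**Lemma 4** *The polynomial $Q$ is nonnegative. Its degree in $y_t$ is $2\cdot3^{T-1-t}$ for $t<T$, its total degree is less than $D$, and its absolute coefficients sum to at most $7^D$. If $1\ge y_0\ge\dots\ge y_T\ge0$, then*

$$Q\le1,\qquad Qy_T\le9^{-T},\qquad1-Q\le3\sum_{t<T}9^ty_t.$$

**Proof** Nonnegativity and the degrees follow from the recursion. If $a_t\geq1$ is the absolute coefficient sum of $\alpha_t$, then $7a_{t+1}\le(7a_t)^3$, which gives the coefficient bound.

The map $x\mapsto x(3-4x)^2$ sends $\sin^2\varphi$ to $\sin^23\varphi$. By induction and monotonicity of $y_t$, we get $0\le\alpha_ty_t\le1$ and $\alpha_t\le9^t$. The three inequalities now follow from $Q=\prod_{t<T}(1-\frac43\alpha_ty_t)^2$. ∎

### C.3. Search with a Gate

Fix $0<\eta\le1/100$, and let $T$ be the least integer with $9^T\ge d_0/\eta$. In the next lemma, constants and the required size of $k$ may depend on $\eta$.

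**Lemma 5** *Let $1\le J\le\log L$. For each $r\in[J]$, let $\psi_{r,0}\ge\dots\ge\psi_{r,T}$ satisfy $\psi_{r,t}\in\mathcal B(\sigma_r(t+1)^2)$. If $v=0$, set $\Psi:=0$. If $v>0$, suppose that $\Psi$ satisfies*

$$d^{-0.07}\Psi\in\mathcal B(0.06\sqrt\ell),\qquad\psi_{r,0}\le\Psi+\frac1{8b}\quad\text{for all }r.$$

*Then there are an entire function $F$ of exponential type and $[0,1]$-valued functions $\Gamma,G_1,\dots,G_J$ of $\lambda\in[0,\infty)^d$ with the following properties, where $\Pi_r:=\prod_i(1-\psi_{r,T}(\theta_i))$.*

1. $|F-\Gamma\prod_rG_r|\le L^{-2}$ *and* $1-\Gamma\le48b\langle\Psi\rangle$.
2. $1-G_r\le3b\sum_{t<T}9^t\langle\psi_{r,t}\rangle$.
3. $\Pi_r-3b\sum_{t<T}9^t\langle\psi_{r,t}-\psi_{r,T}\rangle\le G_r\le\Pi_r+\eta$.
4. $\log\|F\|_2\le C\sqrt{d_0}\bigl(J(1+v)+\sum_r2^r\sigma_r^2\bigr)+o(L)$.

**Proof** *The search factors.* Fix $r$. Take independent uniform variables $\upsilon_i$ on $[0,1]$ and put

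$$y_t:=\frac1{d_0}\sum_i\mathbb 1_{\upsilon_i\le\psi_{r,t}(\theta_i)},\qquad\bar G_r:=\mathbb E\,Q(y),\qquad G_r:=\mathbb E\bigl[Q(y)\mathbb 1_{y_0\le1}\bigr].$$

Lemma 4 gives $1-Q\mathbb 1_{y_0\le1}\le3\sum_{t<T}9^ty_t$. Taking expectations proves item 2. Restricting to the event $y_T=0$, which has probability $\Pi_r$, proves the lower bound in item 3. Off this event, $y_T\ge1/d_0$, so $Q\mathbb 1_{y_0\le1}\le\eta$. This proves the upper bound.

Expand $Q$ in the indicators. Because they are nested, $\bar G_r$ is a linear combination of products $\prod_{i\in I}\psi_{r,t_i}(\theta_i)$, with absolute coefficient sum at most $(7b)^D$. In each product, at most $2\cdot3^{T-1-t}$ indices have $t_i=t$. Lemma 2 and $\sum_t3^{-t}(t+1)^4<\infty$ give

$$\log\|\bar G_r\|_q\le CD(1+v+q\sigma_r^2).\tag{6}$$

We take $F:=\Gamma\prod_r\bar G_r$. If $v=0$, set $\Gamma:=1$. Then $y_0\le1$ always, and item 1 is immediate.

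*The gate.* Suppose $v>0$. Put $\phi:=d^{-0.07}\Psi$, $z:=b\langle\Psi\rangle$, and $\rho:=48JDd^{0.07}/d_0$. By (5), $\rho\le d^{-0.4}$. Let $X$ be a sum of independent Bernoulli variables with means $\rho\phi(\theta_i)$, and set $\Gamma:=\Pr(X\le JD)$. Since $\mathbb EX=48JDz$, the Markov and Chernoff inequalities give

$$1-\Gamma\le48z,\qquad\Gamma\le e^{JD(1-24z)}.$$

For every $r$ we have $\mathbb Ey_0\le z+1/8$, and $\mathbb Ee^{sy_0}\le e^{2s\mathbb Ey_0}$ for $0\le s\le d_0$. Also $Q\le e^{2Dy_0}$, because $Q\le(7y_0)^D$ when $y_0>1$. There are two cases.

- If $z\le1/8$, then $0\le\bar G_r-G_r\le e^{2D-d_0}\,\mathbb Ee^{d_0y_0}\le e^{-d_0/4}$.
- If $z>1/8$, then $\bar G_r\le e^{8Dz}$, so $0\le\Gamma\prod_rG_r\le F\le e^{JD(1-16z)}\le e^{-D}$.

In both cases item 1 follows from (5).

*The norm.* By Fourier inversion, with $c_\omega:=\rho(1-e^{i\omega})$,

$$\Gamma=\sum_{s=0}^{JD}\frac1{2\pi}\int_0^{2\pi}e^{-is\omega}\prod_i\bigl(1-c_\omega\phi(\theta_i)\bigr)\,d\omega.$$

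Evaluate $(1-c_\omega\phi)^2$ at $\lambda+\sqrt\lambda Z$. By the mean-value property, its mean is its value at $\lambda$, which has modulus at most one. By Lemma 2, its variance is at most $C\rho^2d^{0.03}\le Cd^{-0.77}$. Hence

$$\log\|\Gamma\|_4\le\log(JD+1)+Cd^{0.23}=o(L).$$

Hölder's inequality gives $\|F\|_2\le\|\Gamma\|_4\prod_r\|\bar G_r\|_{2^{r+2}}$. Item 4 follows from (6) and $D\le C\sqrt{d_0}$. ∎

## Appendix D. Upper Bound for the Intersection Kernel

### D.1. The Empirical Estimator

The Poisson rate function satisfies $a\log(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2$. Therefore $\Delta:=\max_i|\sqrt{N_i}-\theta_i|$ obeys

$$\Pr(\Delta\ge x)\le2de^{-x^2}.\tag{7}$$

Since $|\min_iN_i-\theta_*^2|\le\Delta(2\theta_*+\Delta)$, the expected error for one symbol is at most $C(\sqrt\ell\,\theta_*+\ell)$. The values $\theta_*^2$ sum to at most $n$ over all symbols. By Cauchy–Schwarz, the empirical estimator has expected error at most $C(\sqrt{k\ell/n}+k\ell/n)$.

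This proves the upper bound when $\Lambda\ge c_0\ell$ or $k$ is bounded. From now on we use the setting of Appendix C.1.

### D.2. Approximating a Threshold

Choose a large constant $C_1$, and then take $c_0\le1/(4C_1)$. Set

$$w_0^2:=C_1\Lambda,\qquad A:=10^4v^2/\ell,\qquad W^2:=5\log L.$$

Then $1/L\le w_0^2\le\ell/4<W^2$. By (1), also $A\le w_0\sqrt\ell$ and $A\le C\Lambda/\varepsilon$.

**Lemma 6** *For every $u>0$ there is a function $F_u$ with $\|F_u\|_2\le k^{1/3}$ such that, with $w:=w_0+A/u$,*

$$\bigl|F_u(\lambda)-\mathbb 1_{\theta_*\ge u}\bigr|\le C\left(1+\frac{|\theta_*-u|}{w}\right)^{-3}+C\left(\frac{w_0}{W}\right)^3.$$

**Proof** We apply Lemma 5 with $\eta:=1/128$ and $J:=\lceil\log_4(W/w_0)\rceil$. Let $M:=8+\lceil2v\rceil$ and $w_r:=4^rw$ for $r\in[J]$, and define

$$\psi_{r,t}(\theta):=\prod_{t'=0}^t\Pr\bigl(|\theta+w_rU_{Mr(t'+1)}|\le u-2w_r\bigr).$$

By Lemma 3, we may take $\sigma_r=2Mr/w_r$.

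*Constructing the gate function.* Suppose $v>0$. We need $d^{-0.07}\Psi\in\mathcal B(0.06\sqrt\ell)$ together with

$$\Psi\ge1\ \text{ on }[0,u-w],\qquad\Psi(u+y)\le Cb^{-1}(1+y/w)^{-3}\ \text{ for }y\ge0.\tag{8}$$

The domination required by Lemma 5 then holds, because $\psi_{r,0}(\theta)\le(7/4)^{-M}\le1/(8b)$ for $|\theta|\ge u-w$.

Put $\sigma:=0.01\sqrt\ell$ and $R:=\min\{u,\sqrt\ell\}$. Since $wR\ge A$, we have $\sigma^2wR\ge v^2$. Consider

$$g(\theta):=\operatorname{sinc}^6\Bigl(\sigma\sqrt{(\theta-u)(\theta-u+2R)}\Bigr).$$

This function is entire of type $6\sigma$, and $0\le g\le e^{6\sigma R}\le d^{0.06}$ on $\mathbb R$. On $[u-R,u-w]$ it equals $(\sinh z/z)^6$ for some $z\ge v\ge8$, so it is at least $e^v=b$. At $\theta=\pm(u+y)$, the expression under the root is at least $2Ry$, so $g\le\min\{1,(w/y)^3\}$.

If $R=u$, take $\Psi(\theta):=(g(\theta)+g(-\theta))/b$. Otherwise, add to this the function

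$$2\Pr\bigl(|\theta+(R/4)U_{M'}|\le u-R/2\bigr),\qquad M':=\lfloor\ell/200\rfloor.$$

The added term has type at most $0.04\sqrt\ell$ and is at least one on $[0,u-R]$. Here $1\le R/w\le\ell^2$, so its value at $u+y$ is at most

$$2^{4-M'}(1+y/R)^{-3}\le2^{4-M'}\ell^6(1+y/w)^{-3}\le b^{-1}(1+y/w)^{-3},$$

where the last step uses $v\le\ell/1000$. In either case $\Psi\le4d^{0.06}\le d^{0.07}$, and (8) holds.

*Above the threshold.* Let $\theta_*=u+y$ with $y\ge0$. Then $\psi_{r,t}(\theta_i)\le X_r^{t+1}$ for every $i$, where

$$X_r:=(2+y/w_r)^{-Mr}\le\min\bigl\{2^{-8},\ 8\cdot4^{-r}b^{-1}(1+y/w)^{-3}\bigr\}.$$

Items 1 and 2 of Lemma 5, with (8), give $1-\Gamma\prod_rG_r\le C(1+y/w)^{-3}$.

*Below the threshold.* Let $\theta_*=u-y$ with $y>0$. Whenever $4w_r\le y$,

$$\Pi_r\le1-\psi_{r,T}(\theta_*)\le\sum_{t\ge0}2^{-8(t+1)}\le1/128,$$

so $G_r\le1/64$. Thus $\prod_rG_r\le C(1+y/w)^{-3}+64^{-J}$. Both $64^{-J}$ and $L^{-2}$ are at most $(w_0/W)^3$, which proves the approximation bound.

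*The norm.* We have $J\le1+\log W+w_0^{-2}$ and $\sum_r2^r\sigma_r^2\le C(1+v)^2/w_0^2$. Item 4 and (4) give $\log\|F_u\|_2\le CL/C_1+o(L)\le L/3$. ∎

### D.3. Bias and Variance

Let $N_i'$ be a symbol's counts in an independent pilot sample, with deviation $\Delta$ as in (7). In (2), take

$$u_\pm:=\bigl(\min\nolimits_i\sqrt{N_i'}\pm W\bigr)_+.$$

Let $Y$ be this symbol's summand, and let $\bar\theta$ be the point of $[u_-,u_+]$ nearest to $\theta_*$. By Lemma 1,

$$\mathbb E[Y\mid N']=\bar\theta^2+\int_{u_-}^{u_+}2u\bigl(F_u(\lambda)-\mathbb 1_{\theta_*\ge u}\bigr)\,du.$$

Put $e_*:=w_0\theta_*+w_0^2+A$. We show that each of the three sources of bias is at most $Ce_*$.

First, $|\bar\theta-\theta_*|\le(\Delta-W)_+$, and (7) gives $\mathbb E(\Delta-W)_+^2\le2de^{-W^2}\le w_0^2$. Hence $\mathbb E|\bar\theta^2-\theta_*^2|\le Ce_*$.

Second, the constant term of Lemma 6 contributes at most $C(w_0/W)^3\,W(\theta_*+W)\le Ce_*$.

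Third, the decaying term contributes at most a constant times

$$\int_0^\infty2u\left(1+\frac{|u-\theta_*|}{2w_0}\right)^{-3}du+\int_0^\infty2u\left(1+\frac{u|u-\theta_*|}{2A}\right)^{-3}du\le Ce_*.$$

The second integral is omitted if $A=0$. Otherwise it is $O(A)$, because $u|u-\theta_*|\ge u^2$ for $u\le\theta_*/2$ and $u|u-\theta_*|\ge|u^2-\theta_*^2|/3$ for larger $u$.

For the variance,

$$\bigl(\mathbb E(Y-\theta_*^2)^2\bigr)^{1/2}\overset{(a)}{\le}Ck^{1/3}W(\theta_*+W)\overset{(b)}{\le}C\sqrt k\,e_*,$$

where $(a)$ uses Minkowski's inequality, Lemmas 1 and 6, and (7), and $(b)$ uses $(W/w_0)^2\le5L\log L$.

Different symbols are independent, and their values $\theta_*^2$ sum to at most $n$. Consequently,

$$\mathbb E|\hat K-K_I(p)|\le C\left(\sqrt{\frac{kw_0^2}{n}}+\frac{k(w_0^2+A)}{n}\right).$$

This is at most $\varepsilon/10$ for $n=Ck\Lambda/\varepsilon^2$. Markov's inequality completes the upper bound of Theorem 1. ∎

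## Appendix E. Upper Bound for the Common Support

For $x\in[0,1]$, we have $0\le e^{-mx}-(1-x)^m\le mx^2e^{-mx}\le x$. Hence $S_m(p)$ is within $d=o(k)$ of

$$\tilde S_m(p):=\sum_j\prod_i\bigl(1-e^{-mp_i(j)}\bigr).$$

If $\Lambda\ge c_0\ell$, take samples of size $\mathrm{Poi}(m)$ and count their common symbols. The count has mean $\tilde S_m$ and variance at most $k$.

Otherwise, use Appendix C with $J=1$ and a small $\eta=\eta(\varepsilon)$. Choose $n$ so that $a:=m/n=c_\eta\ell/\Lambda$, where $c_\eta$ is small. For a standard normal variable $\xi$, define

$$\eta_t:=\frac{\eta^{t+1}}b,\qquad\beta_t:=\min\left\{1,\frac{\log(1/\eta_t)}{\ell}\right\},$$

$$\psi_t(\theta):=\frac{2\eta_t+\mathbb E\bigl[\cos(\sqrt{2a\beta_t}\,\xi\theta)\,\mathbb 1_{\xi^2\le2\log(1/\eta_t)}\bigr]}{1+3\eta}.$$

The Gaussian tail bound gives

$$e^{-a\beta_t\theta^2}+\eta_t\le(1+3\eta)\,\psi_t(\theta)\le e^{-a\beta_t\theta^2}+3\eta_t.\tag{9}$$

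Thus the $\psi_t$ take values in $[0,1]$ and decrease in $t$. Their types are at most $\sigma_1(t+1)$, where $\sigma_1:=2\log(b/\eta)\sqrt{a/\ell}$.

If $v>0$, take $\Psi:=\psi_0$. This is allowed for small $c_\eta$, since $\Lambda\ge v_*^2/\ell$ gives $\sigma_1\le0.06\sqrt\ell$. In this case (5) also gives $\beta_0<1$. By (4), Lemma 5 supplies $F$ with $\|F\|_2\le k^{1/4}$.

Write $q_i:=e^{-a\lambda_i}$ and $\Sigma:=\sum_iq_i$. We have $\eta_T\le\eta/d$, so $\beta_T=1$. Whenever $\beta_t<1$, Jensen's inequality gives

$$\frac1d\sum_iq_i^{\beta_t}\le(\Sigma/d)^{\beta_t}\le\eta_t(1+\Sigma).$$

Together with (9), this shows $\langle\psi_t-\psi_T\rangle\le\eta_t(4+\Sigma)$ for all $t$, and $b\langle\Psi\rangle\le\eta(4+\Sigma)$. Items 1 and 3 of Lemma 5 yield

$$\Pi_1-C\eta(1+\Sigma)\le\Gamma G_1\le\Pi_1+\eta,$$

with $C$ absolute. Since $\Gamma G_1\ge0$ and $\Pi_1\le e^{-\Sigma/2}$, it follows that $|\Gamma G_1-\Pi_1|\le C\eta\log(1/\eta)$.

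By (9), $\Pi_1$ is within $3d\eta_T\le3\eta$ of $\prod_i(1-q_i/(1+3\eta))$. This product is within $3\eta$ of $\prod_i(1-q_i)$. Indeed, deleting each element of a nonempty set independently with probability at most $3\eta$ empties it with probability at most $3\eta$.

Summing $\hat F$ over the symbols therefore estimates $\tilde S_m$ with bias at most $k(C\eta\log(1/\eta)+L^{-2})$ and standard deviation at most $k^{3/4}$. This proves the upper bound of Theorem 2.

For Corollary 2, take $m=\lceil Ck\log(d/\varepsilon)\rceil$, so that $|S_m-S|\le kde^{-m/k}\le\varepsilon k/2$. ∎

## Appendix F. From a Curve of Priors to a Lower Bound

### F.1. Perturbations with a Spectral Gap

Fix a real even Schwartz function $V$ whose Fourier transform is one on $[-1,1]$ and is supported in $(-2,2)$. Put $V_\xi(x):=\xi V(\xi x)$. A finite signed measure $\omega$ *has gap $\xi$* if its Fourier transform vanishes on $(-\xi,\xi)$. We write $\|\omega\|$ for its total mass in absolute value.

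**Lemma 7** *Let $\omega$ have gap $\xi$. If $P$ is an analytic function with values in summable sequences and $\|P(z)\|_1\le B$ on $|\operatorname{Im}z|\le Y$, then*

$$\Bigl\|\int P\,d\omega\Bigr\|_1\le CB\|\omega\|e^{-\xi Y/2}.$$

*In particular, for real $u$ and $t\neq0$,*

$$\Bigl\|\int\mathrm{Poi}\bigl((u+tx)^2\bigr)\,\omega(dx)\Bigr\|_1\le C\|\omega\|e^{-\xi^2/(32t^2)}.\tag{10}$$

**Proof** Rescale so that $Y=1$. We may assume $\xi\ge2$. Integrating $P(z)/\sinh(\pi(z-x)/2)$ around the strip gives $P=\tilde P*\varphi$ on $\mathbb R$, where

$$\tilde P(x):=\frac{P(x+i)+P(x-i)}2,\qquad\varphi(x):=\frac1{2\cosh(\pi x/2)}.$$

The gap implies $\varphi*\omega=(\varphi-\varphi*V_{\xi/2})*\omega$. The Fourier transform of $\varphi$ is $1/\cosh$. Hence the transform of $\varphi-\varphi*V_{\xi/2}$ and its derivative have $L^2$ norm at most $Ce^{-\xi/2}$. Plancherel and Cauchy–Schwarz give $\|\varphi-\varphi*V_{\xi/2}\|_{L^1}\le Ce^{-\xi/2}$, which proves the first claim.

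For complex $\theta$, the sequence $(e^{-\theta^2}\theta^{2N}/N!)_{N\ge0}$ has norm $e^{2(\operatorname{Im}\theta)^2}$. Taking $Y=\xi/(8t^2)$ proves (10). ∎

### F.2. Hard Curves

Assume that $k$ is large and $d\le k^2$. From now on, $v>0$ denotes the solution of

$$\frac{\sqrt d\,e^{-v}}L=\frac{v^4}{\ell^3}+\frac{\varepsilon v^2}\ell,$$

with $\varepsilon$ replaced by $1$ for Theorem 2. Each side is at least $\Lambda/2$, and $v\le\ell/2$. For a small constant $c_1$, put

$$s_0:=e^v/\sqrt d\le1,\qquad\tau^2:=c_1\Lambda.$$

Then

$$Ls_0\tau^2\le2c_1,\qquad\tau^2\le2c_1\left(\frac{v^4}{\ell^3}+\frac{\varepsilon v^2}\ell\right).\tag{11}$$

Let $u\ge\tau$, and let $f\ge0$ be a function of $d$ intensities. A *hard curve* is a family of laws for an intensity $\lambda\ge0$, indexed by $s\in\mathbb R$, with the following properties. Their constants must not depend on $c_1$.

1. **[Moments]** $\mathbb E_s\lambda$ does not depend on $s$, and $\mathbb E_s|\lambda-u^2|^{12}\le C(u\tau)^{12}$.
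2. **[Analyticity]** The mixture $P_s:=\mathbb E_s\mathrm{Poi}(\lambda)$ extends analytically to $|\operatorname{Im}s|\le Y:=c/\tau^2$, and $\|P_s\|_1\le1+C/d$ there.
3. **[Separation]** For independent $\lambda_1,\dots,\lambda_{d-1}$ from the law indexed by $s$, and $\lambda_d=u^2$, the function $g(s):=\mathbb E_sf$ satisfies
$$g(s_0)-g(0)\ge c,\qquad g(s)\le C(1+|s|/s_0)^{1/2},\qquad\mathbb E_sf^2\le Cd^{1/6}.$$

**Lemma 8** *Suppose a hard curve exists, $c_1$ is small, and $N_0\ge Cku^2$. Then there are two random arrays $(\lambda_{i,j})_{i\in[d],j\in[k]}$, with the same deterministic entries at $j=k$, such that:*

1. *The laws of the two arrays of Poisson counts have total variation distance $o(1)$.*
2. *With probability $1-o(1)$, all sums $\sum_j\lambda_{i,j}$ equal $N_0\bigl(1+O(k^{-1/4}\tau/u)\bigr)$.*
3. *With probability $1-o(1)$, the average of $f$ over $j<k$ is within $o(1)$ of its mean. The two means differ by at least $c$.*

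**Proof** Put $\xi:=4L/Y$. The measure

$$\omega:=\delta_{s_0}-\delta_0-\bigl(V_\xi(s-s_0)-V_\xi(s)\bigr)\,ds$$

has gap $\xi$ and total mass zero, and $2\le\|\omega\|\le C$. By (11), $\xi s_0\le Cc_1$. Since $V$ is a Schwartz function,

$$\int|V_\xi(s-s_0)-V_\xi(s)|\,g(s)\,ds\le C\sqrt{\xi s_0}.$$

Thus $\int g\,d\omega\ge c$ for small $c_1$. Lemma 7, applied with $B=(1+C/d)^d$, gives

$$\Bigl\|\int P_s^{\otimes(d-1)}\,\omega(ds)\Bigr\|_1\le Ck^{-2}.$$

Normalize the positive and negative parts of $\omega$ to obtain two priors on $s$. Independently for each $j<k$, draw $s$ from the chosen prior and then draw the intensities as in the separation condition. Set $\lambda_{i,k}:=N_0-(k-1)\mathbb E\lambda_{i,1}\ge u^2$.

Item 1 follows by summing the distances over the symbols. For item 2, the twelfth central moment of each sum is at most $Ck^6(u\tau)^{12}$. The probability that some sum deviates by more than $k^{3/4}u\tau$ is therefore at most $Cdk^{-3}=o(1)$. Item 3 follows from Chebyshev's inequality. ∎

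**Using the lemma** Put $p_i(j):=\lambda_{i,j}/\sum_{j'}\lambda_{i,j'}$. Given the array, the counts for index $i$, listed in random order, form a sample from $p_i$ of Poisson size. Since $N_0\ge ck/L$, all $d$ sizes exceed $N_0/2$ with probability $1-o(1)$.

Suppose that under the two priors a property concentrates at values separated by three times the permitted error. An estimator using $n\le N_0/2$ observations would distinguish the priors with probability $2/3-o(1)$, contrary to item 1. The sample complexity then exceeds $N_0/2$.

Both constructions below use $\zeta(s):=1-\operatorname{sinc}^2s$. For real $s$, we have $0\le\zeta(s)\le1$ and $\zeta(s)\asymp\min\{1,s^2\}$. For complex $s$, we have $|\zeta(s)|\le2e^{2|\operatorname{Im}s|}$.

## Appendix G. Lower Bound for the Common Support

Take $u=\tau$. For an integer $q\ge1$ and $M:=2q+24$, define

$$\Phi(x):=\operatorname{sinc}^M(x/M)\prod_{i=1}^{q-1}\left(1-\frac{x^2}{i^2}\right),\qquad\chi:=\sum_{x\in\mathbb Z}(-1)^x\Phi(x)\,\delta_x.$$

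The measure $\chi$ has mass one at zero and no other mass in $(-q,q)$. For $|x|\ge q$,

$$|\Phi(x)|\le\frac{M^M}{((q-1)!)^2}\,|x|^{-26}\le e^{C_2q}|x|^{-26},$$

with $C_2$ absolute. Since $\Phi$ is integrable and has type one, its Fourier transform is supported in $[-1,1]$. By Poisson summation, $\chi$ has gap $\pi-1>2$.

Choose $q:=\lceil v/C_2\rceil$. For a suitable $C$, the number $Z_0:=Ce^{2v}$ exceeds $\int(1+x^{24})\,d|\chi|$. Obtain $\mu$ from $|\chi|$ by removing the atom at zero and adding mass at $q$ until the total is $Z_0$. Then

$$\nu_s:=\frac{\mu+\zeta(s)\chi}{Z_0}$$

is a probability measure for real $s$. Draw $x\sim\nu_s$ and set $\lambda:=(ux/q)^2$. Thus $\lambda=0$ with probability $\zeta(s)/Z_0$, and otherwise $\lambda\ge u^2$.

**Moments** The gap gives $\int x^2\,d\chi=0$, so the mean is constant. The choice of $Z_0$ gives the twelfth-moment bound.

**Analyticity** For $|\operatorname{Im}s|\le1/(32u^2)$, inequalities (10) and (11) give

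$$\|P_s-P_0\|_1\le Ce^{1/(16u^2)-q^2/(8u^2)}\le Ce^{-q^2/(16u^2)}\le C/d.$$

The last step uses $u^2\le4c_1v^2/\ell$ and small $c_1$.

**Separation** Let $N_0:=mu^2/(C_3\ell)$ for a large constant $C_3$, and take

$$f:=1-\prod_i\bigl(1-e^{-m\lambda_i/N_0}\bigr)\in[0,1].$$

Then $g(0)\le d^{1-C_3}$. At $s_0$, each of the $d-1$ random coordinates vanishes with probability at least $c/d$, so $g(s_0)\ge c$. For large $C_3$ the curve is hard.

The assumption $m\ge Ck\ell$ ensures $N_0\ge Cku^2$, so Lemma 8 applies. Normalizing the intensities changes each factor $1-e^{-m\lambda_i/N_0}$ by $O(k^{-1/4})$, and hence each product by $O(dk^{-1/4})=o(1)$. Thus $\tilde S_m/k$, and with it $S_m/k$, concentrates at two values separated by a constant. The sample complexity is at least $N_0/2\ge cm\Lambda/\ell$, which completes Theorem 2.

For Corollary 2, use $k':=\lfloor ck\rfloor$ symbols, take $N_0=Ck'u^2$, and let $f$ indicate that some coordinate is zero. With probability $1-o(1)$, every nonzero probability is at least $u^2/(2N_0)\ge1/k$. The same argument gives the bound $ck\Lambda$. ∎

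## Appendix H. Lower Bound for the Intersection Kernel

Until Appendix H.4, assume that $k$ is large and $d\le k^2$. Let $h:=C_4\varepsilon\le1$ for a large constant $C_4$, and put $u:=\tau/h$. We use

$$\lambda:=(u-\tau x)^2,\qquad f:=\frac{u^2-\min_i\lambda_i}{u\tau}=\max_{i<d}\bigl(x_i(2-hx_i)\bigr)_+,$$

and construct a curve of laws for $x$.

### H.1. A Positive Sum of Oscillating Functions

Let $a_j(s):=2^{-25j}\zeta(4^{-j}s)$ for integers $j\ge0$.

**Lemma 9** *There are a constant $\gamma>0$ and a complex Schwartz function $H$, with Fourier transform supported in $[\gamma,\infty)$, such that*

$$B_s(x):=\sum_{j\ge0}a_j(s)\,2^{-j}\operatorname{Re}H(2^{-j}x)$$

*is nonnegative for all $x>0$ and real $s$. Moreover, $B_s\ge\zeta(s)/4$ on $(0,1]$.*

**Proof** Choose a smooth $\varphi\ge0$ that is supported in $[-1,2]$ and equals one on $[0,1]$. The function

$$\chi(x):=\sum_{i=0}^{31}(-1)^i\binom{31}{i}\varphi(x+3i)$$

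agrees with $\varphi$ for $x>0$, and its moments of order less than $31$ vanish. By Taylor's theorem, for $\gamma\le1$,

$$|(\chi*V_\gamma)(x)|\le C\gamma^{32}(1+\gamma|x|)^{-31}\le C\gamma(1+|x|)^{-31}.$$

The real Schwartz function $\kappa:=\chi-\chi*V_\gamma$ has gap $\gamma$. Let $H$ be twice its positive-frequency part. The gap makes $H$ a Schwartz function, and $\operatorname{Re}H=\kappa$.

Fix $x>0$, and let $J\ge0$ be the least integer with $x\le2^J$. For $j\ge J$ and small $\gamma$, we have $\kappa(2^{-j}x)\ge1/2$. For $j<J$,

$$\kappa(2^{-j}x)\ge-C\gamma\,2^{-31(J-j)},\qquad a_j(s)2^{-j}\le C\,2^{30(J-j)}a_J(s)2^{-J}.$$

Summing gives $B_s(x)\ge(1/2-C\gamma)\,a_J(s)2^{-J}$. Both claims follow for small $\gamma$. ∎

### H.2. Widening the Gap

For a large constant $C_5$, set

$$\rho:=\min\left\{\frac1h,\ \Bigl(\frac{32C_5\ell}{v}\Bigr)^2\right\}\ge1,\qquad\sigma:=\frac{2v}{\sqrt{2\rho-1}}.$$

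Then $\sigma^2\ge c(v^4/\ell^2+\varepsilon v^2)$. By (11), for small $c_1$,

$$\sigma^2\ge128\,\tau^2\ell.\tag{12}$$

On the upper half-plane, define

$$\mathcal E(z):=\exp\Bigl(i\sigma\sqrt{z(z-2\rho)}\Bigr),$$

using the branch of the root that is asymptotic to $z-\rho$. The root differs from $z$ by a bounded amount, so $e^{-i\sigma z}\mathcal E(z)$ is bounded and analytic. On the real line:

- On $(0,2\rho)$, we have $\mathcal E(x)=e^{-\sigma\sqrt{x(2\rho-x)}}>0$. Elsewhere $|\mathcal E|=1$.
- On $(0,1]$, we have $\mathcal E\ge e^{-2v}$. On $[1,2\rho-1]$, we have $\mathcal E\le e^{-2v}$.

We also need a window. If $\rho=1/h$, let $\Omega:=1$. Otherwise, let

$$\Omega(x):=\Pr\bigl(x+(\rho/4)U_M\le\rho\bigr),\qquad M:=\lceil C_5\ell\rceil.$$

In the second case $\sigma\rho\ge32C_5\ell$. By Lemma 3, $\Omega$ has type at most $8M/\rho\le\sigma/2$, is at least $1/2$ for $x\le\rho$, and is at most $d^{-C_5/2}$ for $x\ge2\rho-1$.

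Define

$$\kappa_j(x):=\Omega(x)\operatorname{Re}\bigl[\mathcal E(x)\,2^{-j}H(2^{-j}x)\bigr].$$

The function $e^{-i\sigma z/2}\Omega(z)\mathcal E(z)$ is bounded and analytic in the upper half-plane. Multiplication by such a function preserves the Hardy space of integrable functions with nonnegative spectrum. Hence

$$\kappa_j\ \text{ has gap }\ \sigma/2+\gamma2^{-j}.\tag{13}$$

Since $|\kappa_j(x)|\le2^{-j}|H(2^{-j}x)|$, all moments of $\kappa_j$ exist, and by (13) they vanish.

Let $Z_0:=2\|H\|_{L^1}$. Let $\mu$ have density $\sum_j2^{-25j}|\kappa_j|$ outside $(0,2\rho)$, together with an atom at zero that brings its mass to $Z_0$. Our curve is

$$\nu_s:=\frac1{Z_0}\Bigl(\mu+\sum_ja_j(s)\,\kappa_j(x)\,dx\Bigr).$$

Its total mass is one. Outside $(0,2\rho)$ it is nonnegative because $a_j(s)\le2^{-25j}$. Inside, its density is $\Omega\,\mathcal EB_s/Z_0$, which is nonnegative by Lemma 9.

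### H.3. The Curve Is Hard

**Moments** The first two moments of $\nu_s$ do not depend on $s$, and $\int x^{24}\,d\nu_s\le C\sum_j2^{-j}\le C$. The condition follows from $|\lambda-u^2|\le2u\tau(1+x^2)$.

**Analyticity** Let $Y:=\gamma^2/(64\tau^2)$. For $|\operatorname{Im}s|\le Y$,

$$\begin{aligned}\|P_s-P_0\|_1&\overset{(a)}{\le}C\sum_j2^{-25j}\exp\left(2\cdot4^{-j}Y-\frac{\sigma^2/4+\gamma^24^{-j}}{32\tau^2}\right)\\&\overset{(b)}{\le}Ce^{-\sigma^2/(128\tau^2)}\overset{(c)}{\le}\frac Cd,\end{aligned}$$

where $(a)$ uses (10) and (13), $(b)$ uses the choice of $Y$, and $(c)$ uses (12). The series converges uniformly in the strip, so $P_s$ is analytic.

**Separation** The bound $\mathbb E_sf^2\le Cd^{1/6}$ follows from the twelfth moments. For the other bounds, consider three ranges of $x_i$.

- Coordinates with $x_i\le1$ contribute at most $2$ to the maximum defining $f$. Those with $x_i\le0$ contribute nothing.
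- Coordinates in $[1,2\rho-1]$ contribute, in expectation, at most
$$2\Bigl(d\int_1^{2\rho-1}x^4\,d\nu_s\Bigr)^{1/4}\le C(de^{-2v}s^2)^{1/4}=C(|s|/s_0)^{1/2}.$$
- If $\rho=1/h$, coordinates beyond $2\rho-1$ contribute at most $2$, and those beyond $2\rho$ contribute nothing. Otherwise, the window bounds their expected contribution by $Cd^{1-C_5/2}$.

This proves the growth bound on $g$. Since $\nu_0$ has no mass in $(0,2\rho)$, it also gives $g(0)\le Cd^{1-C_5/2}$. On the other hand, Lemma 9 gives

$$\nu_{s_0}\bigl([1/2,1]\bigr)\ge ce^{-2v}s_0^2=c/d.$$

Any coordinate in $[1/2,1]$ makes $f\ge1/2$, so $g(s_0)\ge c$. These constants do not depend on $C_5$, and a large $C_5$ gives $g(s_0)-g(0)\ge c$.

**Conclusion** Apply Lemma 8 with $N_0=Cku^2$. With probability $1-o(1)$,

$$K_I(p)=\frac1{N_0}\Bigl(\min_i\lambda_{i,k}+(k-1)u^2-u\tau\sum_{j<k}f(\lambda_{1,j},\dots,\lambda_{d,j})\Bigr)+O(hk^{-1/4}).$$

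Under the two priors, this concentrates to within $o(h)$ of values separated by $c\tau/u=ch$. The constant $c$ does not depend on $C_4$, so the separation exceeds $3\varepsilon$ for large $C_4$. The sample complexity is therefore at least $N_0/2\ge ck\Lambda/\varepsilon^2$.

### H.4. Remaining Cases: $d>k^2$ or Bounded $k$

Let $k':=2\lfloor k/2\rfloor$ and $h:=6\varepsilon$. Under the first hypothesis, every $p_i$ is uniform on $[k']$. Under the second, split $[k']$ into pairs. For each pair, choose $i$ uniformly and independently, and change the two probabilities of $p_i$ to $(1\pm h)/k'$. The kernel equals $1$ under the first hypothesis and $1-3\varepsilon$ under the second.

With samples of size $\mathrm{Poi}(N_0)$, the standard second-moment calculation gives

$$1+\chi^2=\left(1+\frac{e^{2N_0h^2/k'}-1}{d}\right)^{k'/2}.$$

Take $N_0:=\frac{k'}{2h^2}\log\bigl(1+\frac d{100k}\bigr)$. Then the total variation distance is at most $0.06$. If $d>k^2$ or $k$ is bounded, then $N_0\ge ck\ell/\varepsilon^2$. For small $\varepsilon_0$, all $d$ sample sizes thus exceed $N_0/2$ with probability at least $0.99$.

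An estimator using at most $N_0/2$ observations per distribution would distinguish the two hypotheses with probability at least $0.65$, which is impossible. Since $\Lambda\le C\ell$ by (3), the proof of Theorem 1 is complete. ∎
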